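# The sharp dependence on the Lipschitz constant of primal-infeasible interior point algorithms for linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study primal-infeasible dual-feasible path following whose steps solve a nonlinear system, for a convex objective with $L$-Lipschitz gradient. Let the starting point $x^0=s^0=e$ dominate an optimal point, and fix a sufficiently small relative accuracy. Wang and Fei proved the iteration bound $O(n^5L^4)$. We show that, for $L$ between a large constant and $2^{n/2}/n$, the worst case under the best step sizes is $\Theta(nL)$. If centering is decoupled from the step size, the worst case is $\Theta(\sqrt{nL})$ as long as the barrier parameter never exceeds its initial value, and $O(\sqrt n\ln L)$ otherwise. The lower bounds use a separable objective made of squares and cubes. They give exponentially many iterations on data of polynomial length.

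**Keywords:** linearly constrained convex programming; primal-infeasible interior point algorithm; iteration complexity; lower bound

## 1. Introduction

Let $A\in R^{m\times n}$, $b\in R^m$, and let $f:R^n\to R$ be convex with an $L$-Lipschitz gradient. The subject of this paper is the problem

$$\min\ f(x)\quad\text{subject to}\quad Ax=b,\ x\ge0. \tag{1}$$

A point $(x,y,s)$ is *dual-feasible* if

$$s=\nabla f(x)-A^Ty,\qquad s\ge0. \tag{2}$$

It is *optimal* if, in addition, $Ax=b$, $x\ge0$ and $x^Ts=0$.

Infeasible interior point methods for linear programming were analyzed by Kojima, Megiddo and Mizuno (1993). For convex quadratic problems and a large enough starting point, their iteration bounds involve only the dimension and the relative accuracy (Zhang, 1994; Potra, 1996). For other objectives, polynomial bounds are known under a scaled Lipschitz condition, both for feasible methods (Kortanek and Zhu, 1993) and for a homogeneous method (Andersen and Ye, 1999). Yang (2022) studies an infeasible arc-search method.

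Wang and Fei (2009) use only the Lipschitz constant $L$. Their algorithm keeps (2) exactly by solving a nonlinear system at each iteration. Suppose that $L\ge1$, $x^0=s^0=e$, and some optimal point has $x^*,s^*\le e$. Their bound is then $O(n^5L^4\Xi)$, where $\Xi$ is the logarithm of the required reduction of the gap and the residual. We know of no later improvement, and of no lower bound in terms of $L$. It is natural to ask whether $L$ belongs in the bound at all, as it does not for quadratic objectives.

We show that it does, and we find the exact exponent. Two features of the method decide the answer. One is the largest allowed ratio $\Gamma$ of the centering weight to the step size. The other is the largest factor $K$ by which the barrier parameter may exceed its initial value. Wang and Fei have $\Gamma=K=1$. In the setting just described, our results are as follows.

| Steps | Upper bound | Lower bound |
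|---|---|---|
| $\Gamma=1,\ K=1$ | $O(nL+n\Xi)$ | $\Omega(nL)$ |
| $\Gamma=\infty,\ K=1$ | $O(\sqrt{nL}+\sqrt n\,\Xi)$ | $\Omega(\sqrt{nL})$ |
| $\Gamma=\infty,\ K\ge1$ | $O(\sqrt{nL/K}+\sqrt n(\Xi+\ln K))$ | $\Omega(\sqrt{nL/K})$ |

The lower bounds hold for every choice of step sizes that keeps the iterates in the neighborhood of the central path. They require $n\ge20$, $CK\le L\le K2^{n/2}/n$, and a reduction of the residual by at least a large constant factor. Here $C$ is a constant. The upper bounds use a line search, which multiplies the number of nonlinear systems by a logarithm. We count iterations rather than arithmetic operations, and we do not examine whether the terms containing $\Xi$ are optimal.

Earlier lower bounds for interior point methods include those of Deza, Nematollahi and Terlaky (2008) and Allamigeon et al. (2018). They concern linear programs, so they remain polynomial in the input length. Ours is superpolynomial in the input length, although the start is centered and dominates a solution. Gilbert, Gonzaga and Karas (2005) produce zigzagging feasible central paths from specially designed objectives. Our objective is elementary, and the zigzag occurs while the iterates are infeasible.

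We borrow three ideas. Parametric linear programs can have exponentially many breakpoints (Murty, 1980; see also Gärtner, Jaggi and Maria, 2009). Our folding equations and their weights are those of the sawtooth approximation of a parabola (Yarotsky, 2017). Finally, Dvurechensky and Nesterov (2024) obtain a square root in path following for self-concordant functions by bounding reciprocal step sizes with a telescoping sum. Section 3 does this with a Lagrange multiplier.

We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $D=X^{1/2}S^{-1/2}$, and $\|\cdot\|$ for the Euclidean norm. Implied constants depend only on the neighborhood radius $\sigma$, unless stated otherwise.

Section 2 defines the class of steps and the algorithm. Section 3 proves the upper bounds, and Section 4 the lower bounds.

## 2. Algorithm

Fix $\sigma\in(0,1)$. For $\mu>0$ let

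$$\mathcal N(\mu)=\{(x,y,s):\ (x,s)>0,\ s=\nabla f(x)-A^Ty,\ \|Xs-\mu e\|\le\sigma\mu\}.$$

On this set $(1-\sigma)\mu\le x_is_i\le(1+\sigma)\mu$, and hence $x^Ts\le2n\mu$.

**Assumption 1.** $\operatorname{Rank}(A)=m$.

**Assumption 2.** *The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz with $L>0$.*

By Nesterov (2004, Theorem 2.1.5), this implies

$$(x-x')^T(\nabla f(x)-\nabla f(x'))\ge\|\nabla f(x)-\nabla f(x')\|^2/L. \tag{3}$$

**Assumption 3.** *There is an optimal point $(x^*,y^*,s^*)$ with $\|(x^*,s^*)\|_\infty\le\rho$.*

**Assumption 4.** *The starting point $(x^0,y^0,s^0)$ lies in $\mathcal N(\mu_0)$, where $\mu_0=(x^0)^Ts^0/n$, and $\|(x^0,s^0)\|_\infty\le\rho$.*

Let $\rho_0$ be the least component of $(x^0,s^0)$, so that $\mu_0\ge\rho_0^2$. Given tolerances $\epsilon,\epsilon_p>0$, put

$$\chi=\frac{nL\rho^2}{\rho_0^2},\qquad \Xi=\max\Big\{1,\ \ln\frac{(x^0)^Ts^0}{\epsilon},\ \ln\frac{\|Ax^0-b\|}{\epsilon_p}\Big\}.$$

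A step with size $\alpha$, centering weight $\gamma$ and target $g\in R^n$ adds to $(x,y,s)$ a solution of

$$\begin{aligned}A\Delta x&=-\alpha(Ax-b),\\ \Delta s&=\nabla f(x+\Delta x)-\nabla f(x)-A^T\Delta y,\\ S\Delta x+X\Delta s&=h:=\gamma(g-Xs).\end{aligned}\tag{4}$$

A solution exists. Indeed, (4) is the optimality system for minimizing the strongly convex function $f(x+\Delta x)-(s+X^{-1}h)^T\Delta x+\frac12\|D^{-1}\Delta x\|^2$ subject to the first equation.

**Definition 2.1.** Let $\Gamma\in[1,\infty]$ and $K\ge1$. A *$(\Gamma,K)$-sequence* begins at the starting point and consists of points $(x^k,y^k,s^k)\in\mathcal N(\mu_k)$ with $\mu_k\le K\mu_0$. Consecutive points are joined by steps (4) with $\alpha_k,\gamma_k\in[0,1]$ and $0\le g^k\le2\mu_ke$. If $\Gamma$ is finite, we also require $\gamma_k\le\Gamma\alpha_k$.

Along such a sequence $Ax^k-b=\theta_k(Ax^0-b)$, where $\theta_k=\prod_{j<k}(1-\alpha_j)$.

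**Remark 2.1.** The system of Wang and Fei is (4) with $\gamma=\alpha$, $\mu=x^Ts/n$ and $g=\beta_1\mu e+r$, where $r$ is the error of the solver. Their parameters satisfy $0\le g\le\mu e$. So any step sizes in $[0,1]$ that keep their iterates in the neighborhood without increasing the gap yield a $(1,1)$-sequence.

Put $\bar\gamma=(1-\sigma)/100$. A *trial step* of size $\alpha\in(0,\bar\gamma]$ from a point of $\mathcal N(\mu)$ is a solution of (4) with

$$\gamma=\min\{\Gamma\alpha,\bar\gamma\},\qquad g=\Big(1-\frac{\alpha}{2\gamma}\Big)\mu e+r,\qquad\|r\|_1\le\frac{\sigma\mu}8 .$$

The error $r$ is otherwise arbitrary. Note that $\alpha\le\gamma$ and

$$h=-\gamma(Xs-\mu e)-\tfrac12\alpha\mu e+\gamma r. \tag{5}$$

We measure a step by $\delta\ge0$, where

$$\mu\delta^2=\|D^{-1}\Delta x\|^2+\|D\Delta s\|^2=\|(XS)^{-1/2}h\|^2-2\Delta x^T\Delta s. \tag{6}$$

A trial step is *long* if $\delta^2>\sigma\gamma/4$, and *short* if $\delta^2<\sigma\gamma/16$.

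**Algorithm 2.1**

*Step 0.* Choose $\Gamma\in[1,\infty]$ and set $k=0$.

*Step 1.* Stop if $\|Ax^k-b\|\le\epsilon_p$ and $(x^k)^Ts^k\le\epsilon$.

*Step 2.* Compute a trial step of size $\bar\gamma$, and accept it unless it is long. If it is long, bisect $[0,\bar\gamma]$, moving the right end after a long trial and the left end after a short one. Accept the first trial that is neither. Call the accepted size $\alpha_k$.

*Step 3.* Add the accepted step to the current point. Let $\mu_{k+1}$ be the point of $[(1-\frac34\alpha_k)\mu_k,\,(1-\frac14\alpha_k)\mu_k]$ nearest to $(x^{k+1})^Ts^{k+1}/n$. Increase $k$ by one and return to Step 1.

The algorithm does not need to know $L$ or $\rho$.

## 3. Convergence

Call $(x,y,s)\in\mathcal N(\mu)$ *regular* if $Ax-b=\theta(Ax^0-b)$ with $0<\theta\le1$ and $\theta\mu_0\le\mu$. For such a point define

$$\lambda=(y-y^*)^T(Ax^0-b),\qquad Q=3n+\frac{\theta\lambda}{\mu}.$$

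Let $\lambda_0$ be the value of $\lambda$ at the starting point, and put $E=((x^0)^Ts^0+\lambda_0)/\mu_0$. A superscript $+$ marks values after a step.

**Lemma 3.1.** *We have $0\le E\le\chi+2n\rho/\rho_0$. At a regular point, $Q\ge n$ and $\theta\rho_0\|s\|_1\le(2n+E)\mu$.*

*Proof.* Equation (2) and $(x^*)^Ts^*=0$ give

$$x^Ts+\theta\lambda=(x-x^*)^T(\nabla f(x)-\nabla f(x^*))+x^Ts^*+s^Tx^*\ge0. \tag{7}$$

Hence $Q\ge n$ and $E\ge0$. At the starting point, the first term on the right is at most $nL\rho^2\le\chi\mu_0$. Each of the other two is at most $(\rho/\rho_0)n\mu_0$. This bounds $E$.

The convex function $F(x)=f(x)-f(x^*)-(y^*)^T(Ax-b)$ vanishes at $x^*$ and has gradient $s^*$ there. So $F(x)\ge(s^*)^Tx\ge0$ for $x\ge0$. Moreover,

$$F(x^0)\le\nabla F(x^0)^T(x^0-x^*)=(s^0)^T(x^0-x^*)+\lambda_0\le\mu_0E.$$

The point $\bar x=\theta x^0+(1-\theta)x^*$ satisfies $A\bar x=Ax$. Therefore

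$$s^T(\bar x-x)=\nabla F(x)^T(\bar x-x)\le F(\bar x)-F(x)\le\theta\mu_0E\le\mu E.$$

Since $s^T\bar x\ge\theta\rho_0\|s\|_1$, the last claim follows. ∎

**Lemma 3.2.** *An accepted step leads from a regular point to a regular point. If $\Gamma=1$ and $\mu=x^Ts/n$, then $\mu^+=(x^+)^Ts^+/n$.*

*Proof.* Both $(\Delta x_i/x_i)^2$ and $(\Delta s_i/s_i)^2$ are at most $\delta^2/(1-\sigma)<1$. So the new point is positive. By (5),

$$X^+s^+-(1-\tfrac12\alpha)\mu e=(1-\gamma)(Xs-\mu e)+\gamma r+\Delta X\Delta s. \tag{8}$$

We have $\|\Delta X\Delta s\|_1\le\mu\delta^2/2\le\sigma\gamma\mu/8$. Thus the norm of (8) is at most $\sigma(1-\frac34\gamma)\mu\le\sigma\mu^+$.

The number $\mu^+$ minimizes $\|X^+s^+-te\|$ over an interval of values $t$ that contains $(1-\frac12\alpha)\mu$. Hence the new point lies in $\mathcal N(\mu^+)$. It is regular because $\mu^+\ge(1-\alpha)\mu$.

Under the hypotheses of the last claim, averaging the components of (8) gives $|(x^+)^Ts^+/n-(1-\frac12\alpha)\mu|\le\alpha\mu/4$. ∎

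For $\Gamma=1$, Algorithm 2.1 is therefore the algorithm of Wang and Fei with $\beta_1=1/2$ and a new rule for the step size. We next check that this rule is well defined.

**Lemma 3.3.** *At a regular point, Step 2 ends after $O(\ln(\chi+2n\rho/\rho_0))$ trials.*

*Proof.* Let $[\alpha',\alpha]$ be an interval of the bisection, of length $\eta$. Primes refer to its left end. If $\alpha'=0$, we use the zero step there, with $\gamma'=0$ and $h'=0$. Let $d_x,d_s$ be the differences of the two steps, and put

$$d_f=\nabla f(x+\Delta x)-\nabla f(x+\Delta x'),\qquad\bar d=\eta\theta(x^0-x^*).$$

Then $A(d_x+\bar d)=0$, and $d_f-d_s$ lies in the range of $A^T$. By (3),

$$(d_x+\bar d)^Td_s=(d_x+\bar d)^Td_f\ge\|d_f\|^2/L-\|\bar d\|\|d_f\|\ge-L\|\bar d\|^2/4.$$

Put $Z^2=\|D^{-1}d_x\|^2+\|Dd_s\|^2$ and $H=\|(XS)^{-1/2}(h-h')\|$. Then

$$Z^2=H^2-2d_x^Td_s\le H^2+2\|D^{-1}\bar d\|Z+L\|\bar d\|^2/2,$$

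so $Z\le H+2\|D^{-1}\bar d\|+\sqrt L\|\bar d\|$. Using (5), the bound $\gamma'\le\gamma\le\bar\gamma$ and Lemma 3.1, we estimate the three terms:

$$\frac H{\sqrt\mu}\le\frac{\frac98\sigma\gamma+\frac12\eta\sqrt n}{\sqrt{1-\sigma}}\le\frac{\sqrt{\sigma\gamma}}8+O(\eta\sqrt n),$$

$$\frac{\|D^{-1}\bar d\|}{\sqrt\mu}\le\frac{\eta\theta\rho\|s\|_1}{\mu\sqrt{1-\sigma}}=O\Big(\eta(n+E)\frac\rho{\rho_0}\Big),\qquad\frac{\sqrt L\|\bar d\|}{\sqrt\mu}\le\eta\sqrt\chi .$$

Thus $\delta-\delta'\le Z/\sqrt\mu\le\sqrt{\sigma\gamma}/8+M\eta$, with $M=O((\chi+2n\rho/\rho_0)^2)$.

The right end is long, and the left end is short or zero. So $\delta-\delta'\ge\sqrt{\sigma\gamma}/4$. Since $\gamma\ge\eta$, we obtain $\eta\ge\sigma/(64M^2)$. Each trial halves $\eta$, which proves the lemma. ∎

The main estimate says that a small step size forces a large decrease of $Q$.

**Lemma 3.4.** *An accepted step from a regular point satisfies*

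$$Q^+\le Q-\frac{\alpha Q}4-\frac{\sigma\gamma}{128\,\alpha}+\frac{7n\alpha}{1-\sigma}. \tag{9}$$

*Proof.* By (5) and $\gamma\le\bar\gamma$,

$$\frac{\|(XS)^{-1/2}h\|^2}{\mu}\le\frac{2(\frac98\sigma\gamma)^2+\frac12n\alpha^2}{1-\sigma}\le\frac{\sigma\gamma}{32}+\frac{n\alpha^2}{2(1-\sigma)}.$$

An accepted step is either not short or has $\alpha=\gamma=\bar\gamma$. In both cases $\delta^2\ge\sigma\gamma/16-7\alpha^2/(1-\sigma)$. Now (6) gives

$$-\frac{\Delta x^T\Delta s}\mu\ge\frac{\sigma\gamma}{64}-\frac{4n\alpha^2}{1-\sigma}.$$

Monotonicity of $\nabla f$ gives

$$0\le\Delta x^T(\Delta s+A^T\Delta y)=\Delta x^T\Delta s-\alpha\theta(\lambda^+-\lambda).$$

Combining the last two displays,

$$\frac{\theta\lambda^+}\mu\le Q-3n-\frac{\sigma\gamma}{64\,\alpha}+\frac{4n\alpha}{1-\sigma}.$$

Finally, $Q^+=3n+\psi\theta\lambda^+/\mu$, where $\psi=(1-\alpha)\mu/\mu^+$ lies in $[1-\alpha,\,1-\alpha/4]$. Substituting and using $Q>0$ yields (9). ∎

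**Theorem 3.1.** *Under Assumptions 1–4, Algorithm 2.1 generates a $(\Gamma,1)$-sequence and stops after*

$$O\Big(\frac{E+n\Xi}\Gamma+\sqrt E+\sqrt n\,\Xi\Big)$$

*iterations, where $E\le\chi+2n\rho/\rho_0$. Each iteration solves $O(\ln(\chi+2n\rho/\rho_0))$ systems (4).*

*Proof.* Lemmas 3.1–3.3 leave only the iteration count to be proved. Both $\theta$ and $\mu$ shrink at least by the factor $\exp(-\alpha_k/4)$ in step $k$. So $\sum\alpha_k\le8\Xi$ over the whole run. Also $Q_0\le3n+E$.

Let $N_1$ count the steps with $\gamma=\Gamma\alpha$. Summing (9) over all steps gives

$$\frac{\sigma\Gamma N_1}{128}\le Q_0+O(n\Xi).$$

Let $N_2$ count the remaining steps, which have $\gamma=\bar\gamma$. For these, the two subtracted terms in (9) add up to at least $2\sqrt{Q\sigma\bar\gamma/512}$, by the inequality of arithmetic and geometric means. Use $\sqrt{Q^+}\le\sqrt Q+(Q^+-Q)/(2\sqrt Q)$ and $Q\ge n$, and sum over all steps. This gives

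$$N_2\sqrt{\sigma\bar\gamma/512}\le\sqrt{Q_0}+O(\sqrt n\,\Xi).\qquad∎$$

It pays to move away from the solution first.

**Theorem 3.2.** *Under Assumptions 1–4, for each $K\ge1$ there is an $(\infty,K)$-sequence that passes the test of Step 1 after*

$$O\Big(\sqrt{\chi/K}+\sqrt{n\rho/\rho_0}+\sqrt n\,(\Xi+\ln K)\Big)$$

*steps. It consists of $O(\sqrt n\ln K)$ centering steps followed by Algorithm 2.1 with $\Gamma=\infty$.*

*Proof.* The centering steps use $\alpha=0$, $\gamma=\bar\gamma$ and

$$g=\Big(1+\frac\sigma{2\sqrt n}\Big)\mu e+r,\qquad\|r\|_1\le\frac{\sigma\mu}8,\qquad\mu^+=\Big(1+\frac{\sigma\bar\gamma}{2\sqrt n}\Big)\mu.$$

Here $\Delta x^T\Delta s\ge0$ by monotonicity, and $\|h\|\le2\sigma\gamma\mu$. So (6) gives $\delta^2\le\sigma\gamma/4$. The vector $X^+s^+-\mu^+e$ equals the right side of (8). As in Lemma 3.2, the new point lies in $\mathcal N(\mu^+)$.

Take these steps as long as $\mu^+\le K\mu_0$. They end at a regular point with $\theta=1$ and $\mu\ge\max\{1,K/2\}\mu_0$. At this point put $\hat E=(x^Ts+\lambda)/\mu$ and $d_f=\nabla f(x)-\nabla f(x^*)$.

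By (3) and (7), $\|d_f\|^2\le L\mu\hat E$. Since $Ax=Ax^0$, monotonicity gives $(x-x^0)^T(s-s^0)\ge0$, and hence $s^Tx^0\le3n\mu$. Therefore

$$\begin{aligned}\lambda&=(x^0-x^*)^T(d_f-s+s^*)\\&\le\rho\sqrt{nL\mu\hat E}+\frac\rho{\rho_0}\big(s^Tx^0+(s^0)^Tx^0\big)\le\frac{\mu\hat E+\chi\mu_0}2+4n\mu\frac\rho{\rho_0}.\end{aligned}$$

It follows that $\hat E\le2\chi/K+12n\rho/\rho_0$. The proof of Theorem 3.1 now applies from this point, with initial potential at most $3n+\hat E$ and $\sum\alpha_k=O(\Xi+\ln K)$. ∎

## 4. Lower bounds

The example contains a parametric linear program whose solution runs through a Gray code. The objective charges nothing for the cost of this linear program at the starting point or at the optimal point. In between, the curvature of $z\mapsto z^2$ creates a price of order $nL$, which forces the iterates to follow the code.

Fix an integer $G\ge2$, and let

$$n\ge20,\qquad K\ge1,\qquad L\ge10^{10}G^6K,\qquad N=\min\{\sqrt{nL/K},\,2^{n/4}\}. \tag{10}$$

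Let $d$ be the largest integer with $d\le n/4-2$ and $4^d\le nL/(10^9G^6K)$. Then $d\ge3$ and $2^d\ge10^{-5}G^{-3}N$. Put $l=\lfloor n/4\rfloor\ge n/5$ and $\kappa=10^{-4}G^{-3}$.

The variables are $x=(t,u,v,w,z,\omega)$. Here $t$ and $v$ are scalars, $u=(p_1,q_1,\dots,p_d,q_d)$, and $w,z\in R^l$. The vector $\omega$ holds the remaining coordinates, of which there are at least two. The objective is

$$f(x)=\frac12\|\omega\|^2+\frac L4\sum_{i=1}^l\Big(\frac{w_i^2}2+\varphi(z_i)\Big), \tag{11}$$

where $\varphi(z)=z^3/3$ on $[0,2]$. Outside this interval, $\varphi$ is continued as a $C^2$ function with constant second derivative on each side. Then $f$ satisfies Assumption 2.

Write

$$\tau_j=p_j-q_j,\qquad\ell_j=p_j+q_j,\qquad\ell(u)=\sum_{j=1}^d2^{-j}\ell_j.$$

The *folding equations* are

$$\tau_1=t-2,\qquad\tau_{j+1}=\ell_j-2^{-j}\quad(1\le j<d). \tag{12}$$

For $\beta\ge0$, let $u[t,\beta]$ be their unique solution with $\min\{p_j,q_j\}=\beta$ for all $j$. Define two points by

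$$\begin{array}{c|cccccc}&t&u&v&w&z&\omega\\\hline x^0&6G&u[6G,3]&1&e&e&e\\x^*&1/(2G)&u[1/(2G),1]&1&e/4&e/2&0\end{array}$$

Let $c$ be the vector of reciprocals of the components of $u^0$, so that $0<c\le e/3$. The rows of $A$ are the linear forms

$$t,\quad\tau_1-t,\quad\tau_{j+1}-\ell_j,\quad v+c^Tu,\quad w_i-\kappa\ell(u),\quad z_i+\kappa\ell(u), \tag{13}$$

for $1\le j<d$ and $1\le i\le l$. We set $b=Ax^*$. The columns of $t,p_1,\dots,p_d,v,w,z$ form a nonsingular triangular matrix, so Assumption 1 holds. We write $s(v)$, $s(p_j)$ and so on for the components of $s$.

**Lemma 4.1.** *There are $y^0,y^*$ such that $(x^0,y^0,(X^0)^{-1}e)$ is dual-feasible and $(x^*,y^*,0)$ is optimal. Moreover, $x^*\le x^0$ and $\ell(u^0)\le11G$.*

*Proof.* For $y^0$, give the six groups of rows in (13) the multipliers $-1/(6G)$, $0$, $0$, $-1$, $L/4-1$, $L/4-1$. For $y^*$, give the last two groups the multiplier $L/16$ and the others zero. In both cases (2) follows by substitution.

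We have $(p_1^0,q_1^0)=(6G+1,3)$ and $(p_1^*,q_1^*)=(1,3-t^*)$. For $j\ge2$, the vector $u[t,\beta]$ with $\beta\ge1$ has $q_j=\beta$ and $p_j=\ell_{j-1}-2^{1-j}+\beta$. By induction, $u^*\le u^0$ and $\ell_j^0\le6G+4+6(j-1)$. Thus $\ell(u^0)\le6G+10\le11G$. ∎

Now divide each variable by its starting value, and multiply the matching component of $s$ by that value. Only $t$ and $u$ are affected, so $f$ is unchanged. We obtain a problem $\mathcal P$ that satisfies Assumptions 1–4 with

$$x^0=s^0=e,\qquad\rho=\rho_0=\mu_0=1,\qquad\chi=nL.$$

The scaling preserves the residual, the products $x_is_i$, the ratios $x_i^+/x_i$ and the system (4). We may therefore continue in the unscaled variables.

Let $x>0$ satisfy $Ax-b=\theta(Ax^0-b)$ with $\theta\in[0,1]$, and put $\bar x=\theta x^0+(1-\theta)x^*$. Then $Ax=A\bar x$. In particular, $t=\bar t$ and (12) holds. The last two groups of rows, together with $\ell(u)\ge0$ and $\ell(\bar u)\le11G$, give

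$$w_i\ge\frac{1+3\theta}4-11G\kappa\ge\frac15,\qquad z_i\le\frac{1+\theta}2+11G\kappa\le2. \tag{14}$$

So only the cubic part of $\varphi$ is ever used.

**Lemma 4.2.** *Let $(x,y,s)$ be dual-feasible, with $(x,s)>0$, $Ax-b=\theta(Ax^0-b)$ and $x_is_i\le2K$ for all $i$. If $1/G\le t\le3G$, then*

$$\min\{p_j,q_j\}\le\varepsilon_d:=\frac{2^{-d}}{2G}\qquad(1\le j\le d).$$

*Proof.* Let $\eta_1,\dots,\eta_d$ be the multipliers of the folding rows, and put $\eta_{d+1}=0$. Let $a$ be $\kappa$ times the sum of the multipliers of the $w$-rows, minus $\kappa$ times that of the $z$-rows. The multiplier of the $v$-row is $-s(v)$. Equation (2) gives

$$a=\kappa\sum_{i=1}^l\Big(\frac L4(w_i-z_i^2)-s(w_i)+s(z_i)\Big), \tag{15}$$

$$\begin{aligned}s(p_j)&=a2^{-j}+s(v)/p_j^0-\eta_j+\eta_{j+1},\\s(q_j)&=a2^{-j}+s(v)/q_j^0+\eta_j+\eta_{j+1}.\end{aligned}\tag{16}$$

We first show that $a$ is large. The bounds on $t$ imply $1/(12G^2)\le\theta\le1/2$. By (14),

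$$w_i-z_i^2\ge\frac{\theta(1-\theta)}4-44G\kappa\ge\Big(\frac1{96}-0.0044\Big)G^{-2}\ge0.006\,G^{-2}.$$

Also $s(w_i)\le10K$. So every summand in (15) is at least $10^{-3}L/G^2$, and

$$a\ge\frac{nL}{5\cdot10^7G^5}\ge20G\,4^dK. \tag{17}$$

Next we bound $s(v)$ by comparing $u$ with $u'=u[t,0]$. Put $b_j=\ell_j-|\tau_j|\ge0$. We have $\tau_1=\tau_1'$ and $\ell'_j=|\tau'_j|$. Induction using (12) shows that $|\ell_j-\ell_j'-b_j|\le\sum_{i<j}b_i$. Consequently,

$$\ell(u)-\ell(u')\ge\sum_{j}2^{-j}\Big(b_j-\sum_{i<j}b_i\Big)=2^{-d}\sum_jb_j\ge0.$$

We also have $u'\le\bar u$. For $j=1$ this follows from $\tau_1'=\bar\tau_1$. Inductively, $q_{j+1}'\le2^{-j}\le\bar q_{j+1}$ and $p_{j+1}'=\max\{\ell_j'-2^{-j},0\}\le\bar p_{j+1}$. Hence

$$v':=v+c^T(u-u')=1+c^T(\bar u-u')\ge1.$$

Both $u$ and $u'$ solve (12) for the same $t$, so (16) yields

$$s(u)^T(u-u')=a(\ell(u)-\ell(u'))+s(v)(v'-v).$$

It follows that

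$$s(v)\le s(v)v'\le s(v)v+s(u)^Tu\le2(2d+1)K\le6dK.$$

Finally, positivity in (16) gives $|\eta_j|\le a2^{-j}+2dK+|\eta_{j+1}|$. Therefore $|\eta_{j+1}|\le a(2^{-j}-2^{-d})+2d^2K$. Averaging the two equations (16), and using (17) and $2d^2\le3\cdot2^d$, we find

$$\max\{s(p_j),s(q_j)\}\ge a2^{-j}+\eta_{j+1}\ge a2^{-d}-2d^2K\ge4G\,2^dK.$$

The corresponding primal variable is at most $2K/(4G\,2^dK)=\varepsilon_d$. ∎

The first lower bound does not depend on how the steps are computed.

**Theorem 4.1.** *Assume (10). Let $(x^k,y^k,s^k)$ be dual-feasible points of $\mathcal P$ with $(x^k,s^k)>0$, beginning at the starting point, such that*

1. *$Ax^k-b=\theta_k(Ax^0-b)$, where $1=\theta_0\ge\theta_1\ge\dots\ge0$;*
2. *$x_i^ks_i^k\le2K$ for all $i$;*
3. *$x^k/G\le x^{k+1}\le Gx^k$.*

*If $\theta_k\le1/(12G)$, then $k\ge2^d-1\ge10^{-5}G^{-3}N/2$.*

*Proof.* The sequence $t^k$ is nonincreasing from $6G$, and $\theta_k\le1/(12G)$ implies $t^k\le1$. Let $k_1$ be the first index with $t\le3G$, and $k_2$ the first with $t\le1$. By condition 3, $t^{k_1}>3$ and $t^{k_2}>1/G$. So Lemma 4.2 applies to every iterate from $k_1$ to $k_2$.

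Assign to an iterate the binary word whose $j$th letter is $0$ if $\tau_j\ge0$, and $1$ otherwise. If $|\tau_1|\ge1$, then (12) gives $\tau_j\ge2^{1-j}$ for all $j\ge2$. The words at $k_1$ and $k_2$ are therefore $00\cdots0$ and $10\cdots0$.

Suppose that the words of two consecutive iterates in this range first differ at position $j$. By Lemma 4.2, one iterate has $p_j\le\varepsilon_d$ and the other has $q_j\le\varepsilon_d$. By condition 3, both have $\ell_j\le(1+G)\varepsilon_d\le2^{-d}$. If $j<d$, then (12) and $\ell_i\ge|\tau_i|$ give, at both iterates,

$$\tau_{j+1}\le2^{-d}-2^{-j}<0,\qquad\tau_i\ge2^{1-i}-2^{-d}\ge2^{-d}\quad(j+2\le i\le d). \tag{18}$$

Thus the two words differ only at position $j$, and any letters after it read $10\cdots0$.

These pairs are exactly the consecutive pairs of the reflected binary Gray code. That code is a path through all $2^d$ words, from $00\cdots0$ to $10\cdots0$. Each iteration crosses at most one edge of the path, so $k_2-k_1\ge2^d-1$. ∎

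For the steps of Section 2, condition 3 holds automatically. A bound on the centering weight then squares the estimate.

**Theorem 4.2.** *Let $G=\lceil64/(1-\sigma)^3\rceil$, assume (10), and let $\Gamma\in[1,\infty]$. Every $(\Gamma,K)$-sequence for $\mathcal P$ needs*

$$\Omega\Big(N+\frac{N^2}\Gamma\Big)$$

*steps to reach $\|Ax^k-b\|\le\|Ax^0-b\|/(12G)$.*

*Proof.* Put $B=2/(1-\sigma)$. Dividing the last equation of (4) by $x_is_i$ gives

$$\frac{x_i^+}{x_i}+\frac{s_i^+}{s_i}=2+\zeta_i,\qquad\zeta_i=\gamma\Big(\frac{g_i}{x_is_i}-1\Big)\in[-\gamma,B\gamma]. \tag{19}$$

Both ratios are positive, so each is at most $2B$.

The variable $\omega_1$ occurs in no constraint, so $s(\omega_1)=\omega_1$. Then (19) gives $\omega_1^+\ge(1-\gamma/2)\omega_1\ge\omega_1/2$. At any iterate, two products $x_is_i$ differ by a factor of at most $B$. Hence $x_i^+s_i^+\ge x_is_i/(4B^2)$, and so $x_i^+/x_i\ge1/(8B^3)\ge1/G$.

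Conditions 1–3 of Theorem 4.1 therefore hold, which gives the term $N$.

Now let $\Gamma<\infty$, and keep the notation of the preceding proof. Number the edges of the Gray code $1,\dots,2^d-1$. An edge numbered $2\pmod4$ changes position $d-1$. When it is crossed, (18) and Lemma 4.2 give $p_d\le\varepsilon_d$. An edge numbered $0\pmod4$ changes an earlier position. When it is crossed, (18) gives $p_d\ge2^{-d}\ge4\varepsilon_d$.

The edges are first crossed in their natural order. So $p_d$ grows by a factor of at least four on each of $2^{d-2}-1$ disjoint ranges of iterations. With $\xi_k=p_d^{k+1}/p_d^k-1$, we obtain

$$\sum_{k<k_2}|\xi_k|\ge(2^{d-2}-1)\ln4\ge2^{d-3}. \tag{20}$$

By (19), step $k$ multiplies the product $p_d\,s(p_d)$ by

$$(1+\xi_k)(1+\zeta-\xi_k)\le1+\zeta+\tfrac12\zeta^2-\tfrac12\xi_k^2\le\exp\big(B^2\gamma_k-\tfrac12\xi_k^2\big),$$

where $\zeta$ is the corresponding $\zeta_i$. It multiplies $\omega_1^2$ by at least $(1-\gamma_k/2)^2\ge\exp(-2\gamma_k)$. The quotient $p_d\,s(p_d)/\omega_1^2$ starts at $1$ and never falls below $1/B$. Therefore

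$$\frac12\sum_{k<k_2}\xi_k^2\le\ln B+(B^2+2)\sum_{k<k_2}\gamma_k.$$

Since $\theta_{k_2}\ge1/(12G^2)$, we have $\sum\gamma_k\le\Gamma\sum\alpha_k\le\Gamma\ln(12G^2)$. Thus $\sum_{k<k_2}\xi_k^2=O(\Gamma)$. The Cauchy–Schwarz inequality and (20) now give $k_2=\Omega(4^d/\Gamma)$. ∎

Theorems 3.1 and 4.2 together determine the worst case.

**Corollary 4.1.** *Let $G$ be as in Theorem 4.2, $n\ge20$, $10^{10}G^6\le L\le2^{n/2}/n$ and $\ln(12G)\le\Xi\le\sqrt L$. Consider the problems that satisfy Assumptions 1–4 with $x^0=s^0=e$ and $\rho=1$. In the worst case over these problems, the shortest $(\Gamma,1)$-sequence that reduces the gap and the residual by the factor $\exp(-\Xi)$ has length*

$$\Theta\Big(\frac{nL}\Gamma+\sqrt{nL}\Big).$$

**Remark 4.1.** Take $K=1$, $L=2^{\lceil n/2\rceil}$ and $n$ large. The data of $\mathcal P$ are rational, with total length polynomial in $n$. Yet the scheme of Wang and Fei needs $\Omega(2^{n/2})$ iterations under any step sizes allowed in Remark 2.1. Decoupled centering still needs $\Omega(2^{n/4})$. By Theorem 3.2 with $K=L$, first raising the barrier parameter brings the count down to $O(\sqrt n\,(n+\Xi))$.

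**Remark 4.2.** Irregular higher derivatives are not the cause. By (14), we may take $\varphi(z)=z^3/3$ on the whole half-line. The objective is then a cubic polynomial that is convex on the orthant. For $x>0$ and $x+\Delta x>0$, it satisfies the scaled Lipschitz condition

$$\|X(\nabla f(x+\Delta x)-\nabla f(x)-\nabla^2f(x)\Delta x)\|_1\le\tfrac12\Delta x^T\nabla^2f(x)\Delta x.$$

**Remark 4.3.** Theorem 4.1 needs no centrality. If the gap never exceeds its initial value, condition 2 holds with $K=n$. Conditions 1 and 3 then force $\Omega(\sqrt L/G^3)$ steps whenever $10^{10}G^6n\le L\le2^{n/2}$.
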